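\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{A Short Consistency Proof for Tensor Order Determination\\ Using Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent dimensions of a noisy tensor model can be estimated by appending artificial noise to the observations and measuring how much of each eigenvector falls on the new coordinates. We give a short proof of the consistency theorem of Radoji\v{c}i\'c, Lietz\'en, Nordhausen and Virta for this estimator. A single application of Ky Fan's maximum principle replaces the distribution theory of the noise eigenvectors, and the noise in the data need not be Gaussian. The proof covers all the noise variance estimators proposed by these authors. It also identifies the exact scope of the theorem: in a mode that can be compressed, a consistent variance estimator yields a consistent order estimator if and only if its downward error is $o_P(n^{-1/3})$. This condition is absent from the original formulation.
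\end{abstract}

\section{Introduction}

\subsection{Tensor data and order determination}

Colour images and videos are naturally stored as tensors, and they can often be compressed to a much smaller core by the higher-order singular value decomposition \cite{HOSVD}. To do so, one has to choose the size of the core in each mode. Radoji\v{c}i\'c, Lietz\'en, Nordhausen and Virta \cite{RLNV} automated this choice by extending the predictor augmentation of Luo and Li \cite{LuoLi} from vectors to tensors. Their main result \cite[Theorem 3]{RLNV} says that, under Gaussian noise, the chosen dimensions are correct with probability tending to one. Our numbering of the results of \cite{RLNV}, and our comments on them, refer only to the arXiv version of July 2022.

The estimator minimizes the sum of a scree curve and the cumulative mass of the leading eigenvectors on the artificial coordinates. The scree curve easily rules out orders that are too small. The difficulty lies in the orders that are too large, where one needs a \emph{lower} bound on the mass, for eigenvectors whose eigenvalues merge in the limit.

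We obtain this bound from a simple observation. Each principal direction of the data has a chance covariance of order $n^{-1/2}$ with the artificial noise, so tilting it towards the artificial coordinates increases the explained variance. The leading eigenvectors of the augmented data maximize the explained variance and must gain at least as much. They cannot do so unless they too have mass on the artificial coordinates.

\subsection{Relation to previous work}

The general consistency theorem of \cite{LuoLi} assumes a form of contiguity of the augmented matrices to Lebesgue measure; see \cite[Section 3.4]{VA} for a discussion of this condition. The argument of \cite{RLNV} introduces an auxiliary matrix built from the true noise variance. It derives a Beta limit law for the mass from Gaussian rotation invariance and the almost sure simplicity of the eigenvalues, transfers this law to the actual matrix, and then interchanges two limits. Rotation invariance is also used in \cite{RV}, together with random matrix theory, for Gaussian vectors of growing dimension. The present proof differs from these in the following respects.

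\begin{itemize}
\item[(i)] Everything we need about eigenvectors is in one deterministic lemma, whose proof compares two orthonormal systems. No contiguity, invariance, auxiliary matrix, limit law for eigenvectors or separation of the noise eigenvalues is involved.
\item[(ii)] The probabilistic input is the law of large numbers, Chebyshev's inequality and the normality of linear combinations of the artificial variables. A finite fourth moment therefore replaces the normality of the noise in the data.
\item[(iii)] The estimated noise variance is handled directly. This matters because the transfer step of \cite{RLNV} is not valid (Remark~\ref{rem:beta}). Moreover, \cite[Section 3.3]{RLNV} allows an arbitrary consistent variance estimator, and in that generality the theorem is false. We prove it for exactly those consistent estimators for which it is true, a class containing all the ones constructed in \cite{RLNV}.
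\end{itemize}

The final comparison of small, correct and large orders follows \cite{RLNV}. The principle that a shift of the spectrum forces an invariant subspace to rotate appears in the work of Kostrykin, Makarov and Motovilov \cite[Theorem 3.1]{KMM}. They assume that the spectrum of one diagonal block lies below that of the other, whereas our two spectra may interlace. Our upper bound on the mass is a standard residual estimate of Davis--Kahan type \cite{DK}.

\subsection{Organization of the manuscript}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:aug} defines the estimator and states the results, and Section~\ref{sec:disc} comments on their scope. Appendix~\ref{app:notation} lists the notation and the three textbook matrix inequalities that we use. Appendix~\ref{app:proofs} contains the proofs, none of which relies on a result of \cite{RLNV}.

\section{Model}\label{sec:model}

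We observe independent copies $\mathcal X^1,\dots,\mathcal X^n$ of the random tensor
\begin{equation}\label{eq:model}
\mathcal X=\mathcal M+\mathcal Z\times_{k=1}^m\mb U_k+\mathcal E\in\R^{p_1\times\dots\times p_m}.
\end{equation}
Here $\mathcal M$ is fixed, each $\mb U_k\in\R^{p_k\times d_k}$ has orthonormal columns, and the core $\mathcal Z$ and the noise $\mathcal E$ are independent and centered. The core satisfies $\E\|\mathcal Z\|^2<\infty$, and $\E(\mathcal Z_k\mathcal Z_k')$ has eigenvalues $\lambda_{k,1}\ge\dots\ge\lambda_{k,d_k}>0$. The cases $d_k=0$ and $d_k=p_k$ are allowed. We write $\rho_k=\prod_{l\ne k}p_l$ for the number of columns of the flattening $\mathcal X_k$.

\begin{assumption}\label{ass}
We have $\E\|\mathcal E\|^4<\infty$ and, for each $k$, $\E(\mathcal E_k\mathcal E_k')=\sigma_k^2\mb I_{p_k}$ with $\sigma_k^2>0$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. The noise of \cite[Theorem 3]{RLNV}, which has i.i.d.\ $\mathcal N(0,\delta^2)$ entries, satisfies it with $\sigma_k^2=\rho_k\delta^2$. Taking traces shows that $p_k\sigma_k^2=\E\|\mathcal E\|^2$ is the same in all modes.

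\section{Augmentation estimator}\label{sec:aug}

\subsection{Estimation of the noise variance}\label{sec:variance}

Let $\hat\tau_{k,1}\ge\dots\ge\hat\tau_{k,p_k}$ be the eigenvalues of
$\hat{\boldsymbol\Sigma}_k=n^{-1}\sum_{i=1}^n(\mathcal X_k^i-\bar{\mathcal X}_k)(\mathcal X_k^i-\bar{\mathcal X}_k)'$.

\begin{lemma}\label{lem:values}
We have $\hat\tau_{k,j}\to_P\sigma_k^2+\lambda_{k,j}$ for $j\le d_k$, and $\hat\tau_{k,j}=\sigma_k^2+O_P(n^{-1/2})$ for $j>d_k$.
\end{lemma}

The estimators of $\sigma_k^2$ in \cite[Lemma 2]{RLNV} are computed from the list $\hat S_k$ of all the numbers $(p_l/p_k)\hat\tau_{l,j}$. Let $N=\sum_l(p_l-d_l)$. The estimators are the minimum of $\hat S_k$, provided that $N\ge1$, and the $q$-quantile of $\hat S_k$ or the mean of the entries not exceeding it, provided that $0<q\sum_lp_l<N$. Here the $q$-quantile is the $\lceil q\sum_lp_l\rceil$th smallest entry. We call these the \emph{pooled estimators}. Each lies between the smallest and the $N$th smallest entry. By Lemma~\ref{lem:values}, $N$ of the entries are $\sigma_k^2+O_P(n^{-1/2})$ and the others have larger limits. Hence every pooled estimator satisfies
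\begin{equation}\label{eq:pooled}
\hat\sigma_k^2=\sigma_k^2+O_P(n^{-1/2}).
\end{equation}

\subsection{Sample-level estimation}

From now on we fix a mode $k$ and write $p,d,\rho,\sigma^2,\lambda_j,\hat\tau_j,\hat{\boldsymbol\Sigma}$ without the index $k$. Let $\hat\sigma^2\ge0$ be a function of the data such that $\hat\sigma^2\to_P\sigma^2$, and fix integers $r,s\ge1$. Independently of the data, draw matrices $\mb G_1,\dots,\mb G_n\in\R^{r\times\rho}$ whose entries are all i.i.d.\ $\mathcal N(0,1/\rho)$, and put\footnote{The variance $1/\rho$ is that of the population construction in \cite[Section 3.1]{RLNV}. The sample-level formulas there have variance $1$, which we read as a misprint: the lower right block of $\hat{\mb M}^*$ would then tend to $(\rho-1)\sigma^2\mb I_r$, and not to zero as stated in \cite[Lemma 3]{RLNV}.}
\[
\mb X_i^*=\begin{pmatrix}\mathcal X_k^i\\ \hat\sigma\mb G_i\end{pmatrix},\qquad
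\hat{\mb M}^*=\frac1n\sum_{i=1}^n(\mb X_i^*-\bar{\mb X}^*)(\mb X_i^*-\bar{\mb X}^*)'-\hat\sigma^2\mb I_{p+r}.
\]
Take any orthonormal eigenbasis of $\hat{\mb M}^*$, in decreasing order of the eigenvalues. The last $r$ coordinates of the $j$th eigenvector form its \emph{augmented part} $\mb v_j$. Set
\[
F_j=\|\mb v_1\|^2+\dots+\|\mb v_j\|^2,\qquad F_0=0,
\]
and let $\bar F_j$ be the average of $F_j$ over $s$ independent replicates of the augmentation. Finally, let $\ell_j=\hat\tau_j-\hat\sigma^2$ and $\hat\lambda_j=\ell_j^+$ for $j\le p$, and let $\hat\lambda_{p+1}=0$. The augmentation estimator $\hat d$ is any minimizer of
\begin{equation}\label{eq:g}
\hat g(j)=\hat\Phi(j)+\bar F_j,\qquad
\hat\Phi(j)=\frac{\hat\lambda_{j+1}}{1+\hat\lambda_1+\dots+\hat\lambda_{j+1}},\qquad j=0,\dots,p.
\end{equation}

\subsection{Asymptotic properties of the augmentation estimator}

Expressing the first $p$ coordinates in an eigenbasis of $\hat{\boldsymbol\Sigma}$ leaves the augmented parts unchanged and turns $\hat{\mb M}^*$ into
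\begin{equation}\label{eq:block}
\mb M=\begin{pmatrix}\operatorname{diag}(\ell_1,\dots,\ell_p)&\mb B'\\ \mb B&\mb D\end{pmatrix},\qquad \ell_1\ge\dots\ge\ell_p.
\end{equation}
Denote the columns of $\mb B$ by $\mb b_1,\dots,\mb b_p\in\R^r$, and put $\eta=\|\mb B\|+\|\mb D\|$. The blocks created by the augmentation have the expected size.

\begin{lemma}\label{lem:blocks}
Given the data, the columns $\mb b_j$ are independent with laws $\mathcal N\{\mb 0,\hat\sigma^2\hat\tau_j(n\rho)^{-1}\mb I_r\}$. Moreover, $\eta=O_P(n^{-1/2})$ and $1/\|\mb b_j\|=O_P(n^{1/2})$ for each $j$.
\end{lemma}

The next lemma involves no randomness. Its second part is the tilting argument of the introduction.

\begin{lemma}\label{lem:tilt}
For every symmetric matrix of the form \eqref{eq:block}, every ordered orthonormal eigenbasis and every $1\le j\le p$,
\begin{itemize}
\item[(i)] $\ell_j^+\|\mb v_j\|\le\|\mb B\|+\|\mb D\|\,\|\mb v_j\|\le\eta$,
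\item[(ii)] $\|\mb b_j\|^2\le4\eta\,(\eta+\ell_j^+)\sqrt{F_j}$.
\end{itemize}
\end{lemma}

Applying part (i) for $j\le d$ and part (ii) for $j=d+1$ gives the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold in Model~\eqref{eq:model} and let $\hat\sigma^2\to_P\sigma^2$. If $d<p$, suppose also that
\begin{equation}\label{eq:rate}
(\sigma^2-\hat\sigma^2)^+=o_P(n^{-1/3}).
\end{equation}
Then $\Prob(\hat d=d)\to1$. In particular, with any of the pooled estimators,
\[
\lim_{n\to\infty}\Prob(\hat d_k=d_k)=1,\qquad k=1,\dots,m.
\]
\end{theorem}

Condition \eqref{eq:rate} excludes only cases in which the conclusion is false. This is the content of the following converse, which is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass} hold in Model~\eqref{eq:model}, let $d<p$ and let $\hat\sigma^2\to_P\sigma^2$.
\begin{itemize}
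\item[(i)] If $n^{1/3}(\sigma^2-\hat\sigma^2)\to_P\infty$, then $\Prob(\hat d=p)\to1$.
\item[(ii)] If \eqref{eq:rate} fails, then $\limsup_n\Prob(\hat d=p)>0$, so $\hat d$ is inconsistent.
\end{itemize}
\end{theorem}

For example, $(1-n^{-1/4})\min\hat S_k$ is a consistent estimator of $\sigma^2$, but with probability tending to one it leads to no compression at all, even for Gaussian data.

\begin{remark}\label{rem:beta}
The proof of \cite[Theorem 2(ii)]{RLNV} carries the $\mathrm{Beta}\{r/2,(p-d)/2\}$ limit of $\|\mb v_j\|^2$, $j>d$, over from known to estimated variance because the two matrices differ by $o_P(1)$. This does not suffice, since the relevant eigenvalue gaps also tend to zero. The limit can change even for a pooled estimator. Take $m=p=r=1$, $d=0$, Gaussian noise and $\hat\sigma^2=\min\hat S_1=\hat\tau_1$. With $\xi,\zeta$ independent standard normal, the central limit theorem gives
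\[
\frac{\sqrt n}{\sigma^2}\hat{\mb M}^*\rightsquigarrow\begin{pmatrix}0&\xi\\ \xi&\sqrt2\,\zeta\end{pmatrix},
\qquad\text{so that}\qquad
\|\mb v_1\|^2\rightsquigarrow\frac12+\frac{\zeta}{2\sqrt{\zeta^2+2\xi^2}}.
\]
The $\mathrm{Beta}(1/2,1/2)$ law is that of the same expression with $\xi^2$ in place of $2\xi^2$, and has a strictly larger variance. The population-level results \cite[Theorem 1 and Corollary 1]{RLNV} are not affected.
\end{remark}

\section{Discussion}\label{sec:disc}

Consistency does not require the artificial noise to imitate the distribution of the real noise. It rests on the chance covariance between the artificial noise and the first superfluous principal direction. The exponent $1/3$ has an equally direct meaning. Underestimating the variance by a small amount $\Delta\gg n^{-1/2}$ leaves a scree term of order $\Delta$ at the true dimension, while the mass of the superfluous eigenvectors drops to order $1/(n\Delta^2)$. The two balance at $\Delta=n^{-1/3}$. By contrast, overestimation that tends to zero is harmless at any rate, which confirms at the sample level the robustness suggested in \cite[Remark 2]{RLNV}.

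As in \cite{RLNV}, the dimensions and tuning parameters are fixed in our theorems. When $p$ and $r$ grow in proportion to $n$, augmentation can fail even with a known noise variance \cite{RV}.

\appendix

\section{Tensor and matrix notation}\label{app:notation}

The flattening $\mathcal A_k$ of a tensor $\mathcal A$ is the matrix whose rows are indexed by the $k$th index and whose columns are indexed by all the others. The product $\mathcal Z\times_{k=1}^m\mb U_k$ applies $\mb U_k$ to the $k$th index, for every $k$. Its $k$th flattening is $\mb U_k\mathcal Z_k\mb W_k'$, where $\mb W_k$ is a Kronecker product of the remaining $\mb U_l$ and thus has orthonormal columns. All norms are Euclidean (Frobenius), $\mb e_j$ is the $j$th standard basis vector, $x^+=\max\{x,0\}$ and $1/0=\infty$.

Write $\mu_1(\mb A)\ge\mu_2(\mb A)\ge\cdots$ for the eigenvalues of a real symmetric matrix $\mb A$. We use the following facts \cite[Section 4.3]{HJ}.
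\begin{itemize}
\item \emph{Weyl's inequality:} $|\mu_j(\mb A+\mb H)-\mu_j(\mb A)|\le\|\mb H\|$ for symmetric $\mb H$.
\item \emph{Interlacing:} $\mu_j(\mb A)\ge\mu_j(\mb A_0)$ for every principal submatrix $\mb A_0$ of size at least $j$.
\item \emph{Ky Fan's principle} \cite{Fan}: among orthonormal systems $\mb x_1,\dots,\mb x_j$, the sum $\sum_{i\le j}\mb x_i'\mb A\mb x_i$ is maximized by any orthonormal eigenvectors belonging to $\mu_1(\mb A),\dots,\mu_j(\mb A)$.
\end{itemize}

\section{Proofs of technical results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Write $\mathcal X_k^i=\mathcal M_k+\mb Y_i+\mb E_i$, with signal $\mb Y_i=\mb U_k\mathcal Z_k^i\mb W_k'$ and noise $\mb E_i=\mathcal E_k^i$. As $\bar{\mb Y}$ and $\bar{\mb E}$ are $O_P(n^{-1/2})$,
\[
\hat{\boldsymbol\Sigma}_k=\frac1n\sum_i(\mb Y_i-\bar{\mb Y})(\mb Y_i-\bar{\mb Y})'+\frac1n\sum_i(\mb Y_i\mb E_i'+\mb E_i\mb Y_i'+\mb E_i\mb E_i')+O_P(n^{-1}).
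\]
The first term is positive semidefinite, has rank at most $d_k$, and converges in probability to $\mb U_k\E(\mathcal Z_k\mathcal Z_k')\mb U_k'$. The summands of the second are i.i.d.\ with mean $\sigma_k^2\mb I_{p_k}$. They have finite variance, because $\E\|\mb Y_i\mb E_i'\|^2\le\E\|\mb Y_i\|^2\,\E\|\mb E_i\|^2$ by independence and $\E\|\mb E_i\|^4<\infty$. So the second term is $\sigma_k^2\mb I_{p_k}+O_P(n^{-1/2})$, and Weyl's inequality gives both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $\mb w_1,\dots,\mb w_p$ be the eigenbasis of $\hat{\boldsymbol\Sigma}$ used in \eqref{eq:block}, chosen as a function of the data, and let $\mb a_{ij}=(\mathcal X_k^i-\bar{\mathcal X}_k)'\mb w_j$. Then $\sum_i\mb a_{ij}=\mb 0$, so
\[
\mb b_j=\frac{\hat\sigma}{n}\sum_i\mb G_i\mb a_{ij},\qquad
\mb D=\hat\sigma^2\Big(\frac1n\sum_i\mb G_i\mb G_i'-\mb I_r-\bar{\mb G}\bar{\mb G}'\Big).
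\]
Since $\sum_i\mb a_{ij}'\mb a_{ih}$ equals $n\hat\tau_j$ for $h=j$ and $0$ otherwise, the $\mb b_j$ have the stated conditional law. Thus $n\|\mb b_j\|^2$ is distributed as $\hat\sigma^2\hat\tau_j/\rho$ times an independent $\chi_r^2$ variable. The first factor has a positive limit by Lemma~\ref{lem:values}, so both $n\|\mb b_j\|^2$ and its reciprocal are $O_P(1)$. Finally, $\E(\mb G_i\mb G_i')=\mb I_r$, and Chebyshev's inequality gives $\mb D=O_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Write the $i$th eigenvector as $(\mb u_i,\mb v_i)\in\R^p\times\R^r$.

(i) The last $r$ rows of the eigenvalue equation read $\mu_j(\mb M)\mb v_j=\mb B\mb u_j+\mb D\mb v_j$, and $|\mu_j(\mb M)|\ge\ell_j^+$ by interlacing.

(ii) We may assume that $b=\|\mb b_j\|>0$. Note that $b\le\eta$, and set
\[
t=\frac{b}{2(\eta+\ell_j^+)}\le\frac12 .
\]
The claim is that $2\eta\sqrt{F_j}\ge tb$. This is clear if $F_j>t^2$, so let $F_j\le t^2$. The quadratic form of $\mb M-\ell_j\mb I$ is
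\[
Q(\mb u,\mb v)=\sum_{h=1}^p(\ell_h-\ell_j)(\mb e_h'\mb u)^2+\mb v'(2\mb B\mb u+\mb D\mb v)-\ell_j\|\mb v\|^2 .
\]
Put $K=\sum_{h<j}(\ell_h-\ell_j)$. As the eigenvectors are orthonormal, Bessel's inequality gives $\sum_{i\le j}(\mb e_h'\mb u_i)^2\le1$ and $\sum_{i\le j}\|2\mb B\mb u_i+\mb D\mb v_i\|^2\le4\|\mb B\|^2+\|\mb D\|^2\le4\eta^2$. Dropping the nonpositive terms with $h\ge j$ and using the Cauchy--Schwarz inequality, we get
\[
\sum_{i\le j}Q(\mb u_i,\mb v_i)\le K+2\eta\sqrt{F_j}-\ell_jF_j .
\]
On the other hand, the vectors $(\mb e_1,\mb 0),\dots,(\mb e_{j-1},\mb 0)$ and $(\sqrt{1-t^2}\,\mb e_j,\,t\mb b_j/b)$ are orthonormal. Ky Fan's principle and $2\sqrt{1-t^2}\ge3/2$ therefore give
\[
\sum_{i\le j}Q(\mb u_i,\mb v_i)\ge K+\tfrac32tb-\eta t^2-\ell_jt^2 .
\]
Comparing the two bounds and using $0\le t^2-F_j\le t^2$, we conclude that
\[
2\eta\sqrt{F_j}\ge\tfrac32tb-\eta t^2-\ell_j(t^2-F_j)\ge\tfrac32tb-(\eta+\ell_j^+)t^2=tb.\qedhere
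\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:values}, $\hat\lambda_j\to_P\lambda_j>0$ for $j\le d$. Also $\hat\lambda_{d+1}=o_P(n^{-1/3})$, by Lemma~\ref{lem:values} and \eqref{eq:rate} if $d<p$ and by definition if $d=p$.

For $j<d$, we have $\hat g(j)\ge\hat\Phi(j)$, which has a positive limit in probability.

For $j=d$, Lemmas~\ref{lem:blocks} and~\ref{lem:tilt}(i) give $F_d\le\sum_{i\le d}\eta^2/\hat\lambda_i^2=O_P(n^{-1})$ in each replicate. Hence $\hat g(d)\le\hat\lambda_{d+1}+\bar F_d=o_P(n^{-1/3})$.

For $j>d$, we have $\hat g(j)\ge F_{d+1}/s$, with $F_{d+1}$ taken from the first replicate. Lemmas~\ref{lem:blocks} and~\ref{lem:tilt}(ii) give
\begin{equation}\label{eq:lower}
\frac1{F_{d+1}}\le\frac{16\eta^2(\eta+\hat\lambda_{d+1})^2}{\|\mb b_{d+1}\|^4}=O_P(1+n\hat\lambda_{d+1}^2)=o_P(n^{1/3}).
\end{equation}

Thus $n^{1/3}\hat g(d)\to_P0$, while $n^{1/3}\hat g(j)\to_P\infty$ for every $j\ne d$. It follows that $\Prob(\hat d=d)\to1$. The pooled estimators satisfy the hypotheses by \eqref{eq:pooled}.
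\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also covers two minor variants of the estimator that occur in \cite{RLNV}. Leaving the $\mb G_i$ uncentered only removes the term $\bar{\mb G}\bar{\mb G}'$ from $\mb D$. If $\ell_j$ is used in place of $\ell_j^+$ in \eqref{eq:g}, the limits of $\hat\Phi$ do not change, so the orders $j<d$ are excluded as before. For $d<p$ and $j\ge d$ we then have $\hat\Phi(j)=O_P(|\ell_{d+1}|+n^{-1/2})$, and \eqref{eq:lower} gives
\[
\hat\Phi(j)/F_{d+1}=O_P\big(|\ell_{d+1}|+n^{-1/2}+n\hat\lambda_{d+1}^3+n^{1/2}\hat\lambda_{d+1}^2\big)=o_P(1).
\]
Since also $\bar F_d/F_{d+1}=o_P(1)$, we obtain $\hat g(j)-\hat g(d)\ge F_{d+1}\{1/s-o_P(1)\}$ for $j>d$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $C=2+\sum_{j\le d}\lambda_j$. By Lemma~\ref{lem:values}, the event $1+\sum_{j\le p}\hat\lambda_j\le C$ has probability tending to one. On it, $\hat g(j)\ge\hat\lambda_p/C$ for all $j<p$. Suppose in addition that every replicate satisfies
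\begin{equation}\label{eq:bad}
2\|\mb D\|\le\hat\lambda_p\qquad\text{and}\qquad4pC\|\mb B\|^2<\hat\lambda_p^3 .
\end{equation}
Lemma~\ref{lem:tilt}(i) then gives $\|\mb v_j\|\le2\|\mb B\|/\hat\lambda_p$ for all $j\le p$. Hence $\hat g(p)=\bar F_p<\hat\lambda_p/C$, and $\hat d=p$. It remains to bound the probability of \eqref{eq:bad}, for which we use $\hat\lambda_p=(\sigma^2-\hat\sigma^2)^++O_P(n^{-1/2})$, a consequence of Lemma~\ref{lem:values}.

(i) Here $n\hat\lambda_p^3\to_P\infty$, so \eqref{eq:bad} holds with probability tending to one by Lemma~\ref{lem:blocks}.

(ii) There is a $c>0$ such that the event $A_n=\{\hat\lambda_p\ge cn^{-1/3}\}$, which depends only on the data, has probability at least $c$ for infinitely many $n$. On $A_n$, the first inequality in \eqref{eq:bad} holds outside an event of probability $o(1)$. Given the data, the entries of $\sqrt n\,\mb B$ in all $s$ replicates are independent centered normal variables with variances at most $\hat\sigma^2\hat\tau_1/\rho$. With probability tending to one this is below a fixed constant. In that case, the conditional probability that $4pCn\|\mb B\|^2<c^3$ in every replicate is at least some $\kappa>0$ that depends neither on $n$ nor on the data. Therefore $\limsup_n\Prob(\hat d=p)\ge c\kappa>0$.
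\end{proof}

\end{document}
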